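\documentclass[authoryear]{elsarticle}
\usepackage{amsthm,amsmath,amssymb,enumerate,tikz}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}

\newcommand*{\E}{\mathbb{E}}
\newcommand*{\ex}[1]{\mathrm{e}^{#1}}

\begin{document}
\begin{frontmatter}
\title{When good signals should go bad: switched efforts and the market's best signalling equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks whether the receivers in a dynamic signalling game gain when the high-cost type exerts more effort than the low-cost type. There are two types with linear costs, effort lowers the rate of an inconclusive Poisson signal, and a market continually decides whether to trust the sender. Strategies may depend on history. The sender's benefit is H\"older continuous in belief, and effort is cheap enough for the good type and costly enough for the bad.

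A planner who dictated efforts would minimise the market's total loss by having only the bad type work while the sender is distrusted, and only the good type while he is trusted. As the common discount rate vanishes, the market's best equilibria approach this optimum if and only if the benefit has unbounded slope at the worst belief. In that case all nearly optimal equilibria converge to the planner's pattern. A large finite slope already forces them to switch efforts, whatever the prior.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A politician is honest or corrupt, and can make scandals rarer by taking care. Care is cheaper for the honest type. Voters see the scandals but not the care, and the politician enjoys being thought honest. In this setting \cite{heinsalu2017} found equilibria with \emph{switched efforts}. Early in the career the corrupt type takes more care than the honest one, so a scandal improves the politician's reputation. These equilibria coexist with many conventional ones, and it is tempting to assume them away. This paper shows that doing so can discard exactly the equilibria that the voters like best.

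The game is that of \cite{heinsalu2017}, with linear costs, a signal that can occur at every effort level, and strategies that may depend on the public history. The receivers, called the market, are given a use for their information. At each instant they decide whether to trust the sender, and they lose from trusting the bad type and from distrusting the good. Equilibria are ranked by the expected sum of these losses.

Suppose first that a planner could prescribe the effort of each type. Prop.~\ref{prop:planner} solves her undiscounted problem exactly. While the sender is trusted, only the good type should work. While he is distrusted, only the bad type should work. The reason is that evidence accumulates faster from the occurrence of scandals than from their absence. The type about whom the market is currently mistaken should therefore be the one who generates the scandals. The solution, shown in Fig.~\ref{fig:plan}, has the same order of regimes as the equilibria in \cite{heinsalu2017}.

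\begin{figure}[h]
\centering
\begin{tikzpicture}[>=stealth]
\draw (0,0)--(10,0) node[right] {$l$};
\draw (5,0.1)--(5,-0.1) node[below] {$\hat l$};
\draw[->,thick] (3.3,0)--(1.3,0) node[midway,above,font=\small] {no scandal};
\draw[->,thick] (6.7,0)--(8.7,0) node[midway,above,font=\small] {no scandal};
\node[font=\small] at (1.8,-0.5) {only the bad type works};
\node[font=\small] at (8.2,-0.5) {only the good type works};
\path[->,bend left=60] (4.2,0.15) edge node[above,font=\small] {scandal} (5.8,0.15);
\path[->,bend left=60] (5.8,-0.5) edge node[below,font=\small] {scandal} (4.2,-0.5);
\end{tikzpicture}
\caption{The planner's solution. The market trusts the sender when his reputation $l$ is at least $\hat l$.}
\label{fig:plan}
\end{figure}

This plan asks the bad type to pay for lowering his own reputation. Nevertheless, if the sender is patient, then it can be followed in equilibrium up to any given date and number of scandals. So can every other plan (Prop.~\ref{prop:any}). All equilibrium constructions in the paper use a mild regularity condition on the benefit and two conditions on costs. The good type's cost of full effort is at most the range of the benefit. The bad type's cost exceeds a bound that lies between one and four times that range.

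The main result, Theorem~\ref{thm:main}, lets the market be as patient as the sender. The bad type must eventually be compensated for his effort, and the only currency is a reputation that he does not deserve. The market thus pays for switched efforts with later mistakes. As the discount rate vanishes, the planner's loss can be approached in equilibrium if and only if the sender's benefit has unbounded slope at the worst belief. An example is a sender who is paid the probability of being good and has square-root utility. In that case, every nearly optimal sequence of equilibria converges to Fig.~\ref{fig:plan}.

If the slope is finite but large relative to the market's standard of trust, then nearly optimal equilibria must still switch efforts, whatever the prior. This covers a risk neutral sender who faces a sufficiently demanding market. With unbounded slope, a low prior and an informative signal, switching can divide the market's loss by an arbitrarily large factor.

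These results concern the speed of learning. Good equilibria with and without switching both reveal the type almost perfectly in the end, and they differ in the total cost of the mistakes made on the way.

\subsection{Literature}

Dynamic versions of the model of \cite{spence1973} are studied without noise by \cite{kaya2009} and \cite{starkov2022}, and with noise by \cite{heinsalu2018} and \cite{dilme2019}. The closest paper is \cite{heinsalu2017}, from which the game, the notion of switched efforts and the term `scrutiny' are taken. It gives sufficient conditions for Markov stationary equilibria with switched efforts to exist, and suggests informally that they may share the cost of signalling more fairly. It does not rank equilibria by the information they convey. The present paper drops the Markov restriction and gives conditions under which switching is necessary for optimality.

The planner's problem belongs to the sequential design of experiments, which goes back to \cite{chernoff1959}. Its solution resembles the own-biased learning of \cite{che2019}, in which belief drifts away from a cutoff and jumps against the current view. Their main model has conclusive signals and an irreversible decision. Here signals are inconclusive and the decision is revised forever, so belief can cross the cutoff many times.

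Several papers ask how incentives limit learning about a strategic agent. \cite{deb2018} study when a statistically optimal adaptive test remains optimal against such an agent. In \cite{ekmekci2022}, one type manipulates a Brownian signal that a principal uses in a stopping decision. In \cite{cetemen2026}, a principal chooses between conclusive Poisson tests, the good type works, and the bad type's incentive to imitate limits testing. The receivers in the present paper choose no test. The signal technology is fixed, and what it reveals depends only on which type is expected to work.

The constructions use promised continuation values in the manner of \cite{abreu1990}, in the Poisson form familiar from \cite{biais2010}. \cite{pei2021} studies a patient player with persistent strategic types in a trust game. The particular difficulty here is that promises cannot be kept with transfers or with actions of the receivers. They must be kept with beliefs that obey Bayes' rule at every history.

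\section{Setup}
\label{sec:setup}

The sender privately knows his type $\theta\in\{G,B\}$. The market's belief $\mu=\Pr(G)$ is represented by the log likelihood ratio $l=\ln\frac{\mu}{1-\mu}$, with initial value $l_0\in\mathbb R$. Time is continuous. At effort $e_t\in[0,1]$, a public signal arrives at rate $\lambda(1-e_t)+d$, where $\lambda>0$ and $d>0$.

An effort process is a $[0,1]$-valued process that is predictable with respect to the signal history. A \emph{plan} $e=(e_G,e_B)$ specifies one for each type. Write
\[
a_t=\lambda(1-e_{G,t})+d,\qquad b_t=\lambda(1-e_{B,t})+d .
\]
If the market expects $e$, then by Bayes' rule $l_t$ drifts at rate $b_t-a_t$ and jumps by $\ln(a_t/b_t)$ at a signal. Let $\E_\theta$ denote expectation when type $\theta$ follows the plan. The likelihood ratio of the history up to $t$ is $\ex{l_t-l_0}$, so $\ex{l_t}$ is a martingale under $B$ and $\ex{-l_t}$ under $G$. Type $\theta$ has flow payoff $\beta(l_t)-c_\theta e_t$ and discount rate $r>0$.

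\begin{defi}
A plan is an \emph{equilibrium} if each $e_\theta$ maximises type $\theta$'s expected discounted payoff over all effort processes, given that the market updates according to the plan. A plan is \emph{unswitched} if $e_{G,t}\geq e_{B,t}$ at almost every time and history, and \emph{switched} otherwise.
\end{defi}

Because $d>0$, all effort processes have the same null sets over any finite horizon. Equilibrium efforts are thus optimal after almost every history, and there are no off-path beliefs to choose.

Call the effort pair $(e_G,e_B)=(1,0)$ \emph{scrutiny}, and a spell of $(0,0)$ a \emph{pause}. The plan that always prescribes scrutiny is \emph{perpetual scrutiny}, denoted $e^s$. Define
\[
J=\ln\frac{\lambda+d}{d},\qquad K_1=\lambda-dJ,\qquad K_0=(\lambda+d)J-\lambda .
\]
Under scrutiny, $l$ drifts up at rate $\lambda$ and falls by $J$ at a signal. Under $(0,1)$ the directions are reversed. In either case, $l$ moves towards the truth at mean rate $K_1$ if the true type works, and at mean rate $K_0$ if he does not. The inequalities $\frac{2x}{2+x}<\ln(1+x)<x$ give $0<K_1<K_0$. Also $K_0+K_1=\lambda J$.

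Let $f(l)=\E_B\int_0^\infty\beta(l_t)\,dt$ be the bad type's undiscounted benefit from perpetual scrutiny that starts at $l$. His greatest gain from a unit of effort in that situation is
\[
\bar c=\lambda\sup_l\,[f(l)-f(l-J)] .
\]
The following assumption is maintained throughout.

\begin{assu}
\label{assu}
\begin{enumerate}[(a)]
\item $\beta$ is continuous and strictly increasing, with limits $0$ and $1$. For some $C,\nu>0$, $\beta(-l)+1-\beta(l)\leq C\ex{-\nu l}$ for all $l\geq0$.
\item $0<c_G\leq1$ and $c_B>\bar c$.
\end{enumerate}
\end{assu}

The limits in (a) are a normalisation, and the tail bound holds if the benefit is H\"older continuous in $\mu$. The next lemma shows that $c_G\leq1$ and $c_B>4$ suffice for (b), whatever $\beta$, $\lambda$ and $d$ are.

\begin{lemma}
\label{lem:f}
Under Assumption~\ref{assu}(a), $f$ is finite and $1+K_1/K_0\leq\bar c\leq4$.
\end{lemma}
The proof is in the appendix.

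At each instant the market trusts or distrusts the sender. Its flow loss is $1$ from distrusting $G$ and $\ex{\hat l}$ from trusting $B$, so it trusts him when $l_t\geq\hat l$. The sender's payoff depends on the market only through $\beta$. The market's expected loss at time $t$ is
\[
\E\min\{\mu_t,\ex{\hat l}(1-\mu_t)\}=(1-\mu_0)\ex{\hat l}\,\E_B\,\ell(l_t),\qquad\text{where }\ell(l)=\min\{\ex{l-\hat l},1\}.
\]
The constant factor does not affect comparisons between plans. The \emph{loss} from plan $e$ at discount rate $\rho\geq0$ is therefore defined as
\[
L_\rho(e)=\E_B\int_0^\infty\ex{-\rho t}\ell(l_t)\,dt .
\]
It counts mistakes about both types, although it is written as an expectation under $B$.

\section{Optimal switched efforts}

The \emph{threshold plan} $e^\circ$ prescribes $(e^\circ_G,e^\circ_B)=(0,1)$ when $l_{t-}<\hat l$ and $(1,0)$ when $l_{t-}\geq\hat l$. It is well defined because $l$ drifts away from $\hat l$ on both sides. Write $L^*(l_0)=L_0(e^\circ)$ and $L^s(l_0)=L_0(e^s)$. The distance of an arbitrary plan from the threshold rule is
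\[
D_t=|e_{G,t}-e^\circ_G(l_{t-})|+|e_{B,t}-e^\circ_B(l_{t-})| .
\]
A sequence of plans \emph{converges to the threshold plan} if $\E_\theta\int_0^TD_t\,dt\to0$ for both $\theta$ and every $T$.

The first two propositions ignore incentives.

\begin{prop}
\label{prop:planner}
\begin{enumerate}[(a)]
\item The threshold plan minimises $L_0$ over all plans, and $L^*(l_0)<\infty$.
\item For any plans $e^n$ and any $\rho_n\to0$, $\liminf L_{\rho_n}(e^n)\geq L^*(l_0)$. If $L_{\rho_n}(e^n)\to L^*(l_0)$, then $e^n$ converges to the threshold plan.
\end{enumerate}
\end{prop}

\begin{prop}
\label{prop:unswitched}
Every unswitched plan $e$ has $L_\rho(e)\geq L_\rho(e^s)$ for all $\rho\geq0$. Moreover, $L^*(l_0)<L^s(l_0)<\infty$ for every $l_0$, and $L^s(l_0)/L^*(l_0)\to K_0/K_1$ as $l_0\to-\infty$.
\end{prop}

The proofs are in the appendix. At a low prior, most of the loss comes from the time that a good type needs to become trusted. He climbs at rate $K_1$ under scrutiny and at rate $K_0$ when efforts are switched. The ratio $K_0/K_1$ is about $2.1$ when full effort removes nine scandals in ten, and it grows without bound as $d/\lambda\to0$.

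The next result shows that incentives do not restrict the early behaviour of a patient sender at all. Let $\tau_{T,N}$ be the earlier of date $T$ and the time of the $N$th signal.

\begin{prop}
\label{prop:any}
Under Assumption~\ref{assu}, for all $l_0$, $T$ and $N$ there is $\bar r>0$ such that if $r<\bar r$, then every plan coincides with some equilibrium up to $\tau_{T,N}$.
\end{prop}
The proof is in the appendix.

Prop.~\ref{prop:any} is not enough when the market is as patient as the sender, because the mistakes made after $\tau_{T,N}$ may outweigh the early gains. Their cost is governed by
\[
M=\sup_l\beta(l)\,\ex{\hat l-l}\in(0,\infty].
\]
A pause at $l<\hat l$ gives the sender a flow benefit $\beta(l)$ and adds $\ex{l-\hat l}$ to the flow loss. A large $M$ thus means that there is a belief at which the bad type can be paid cheaply. In particular, $M=\infty$ if and only if $\beta/\mu$ is unbounded near $\mu=0$.

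Let $\Lambda(r)$ be the infimum of $L_r$ over all equilibria at discount rate $r$, and $\Lambda^u(r)$ the infimum over unswitched equilibria. Both sets contain the equilibrium with no effort. Equilibria $e^n$ at discount rates $r_n\to0$ are \emph{nearly optimal} if $L_{r_n}(e^n)-\Lambda(r_n)\to0$.

\begin{thm}
\label{thm:main}
Under Assumption~\ref{assu}, the following hold for every prior $l_0$ as $r\to0$.
\begin{enumerate}[(a)]
\item $\Lambda^u(r)\to L^s(l_0)$.
\item If $M=\infty$, then $\Lambda(r)\to L^*(l_0)<L^s(l_0)$, and every nearly optimal sequence of equilibria converges to the threshold plan.
\item If $M<\infty$, then $\liminf\Lambda(r)>L^*(l_0)$.
\item There is a finite $\bar M$, depending only on $\lambda$, $d$, $c_B$ and a positive lower bound on $c_B-\bar c$, such that if $M>\bar M$, then $\limsup\Lambda(r)<L^s(l_0)$. Every nearly optimal sequence then eventually consists of switched equilibria.
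\end{enumerate}
\end{thm}

The proof is in the appendix. For two examples, let $c_G\leq1$ and $c_B>4$. If $\beta=\mu^\nu$ with $0<\nu<1$, then (b) applies for all $\lambda$, $d$, $\hat l$ and $l_0$. If $\beta=\mu$, then $M=\ex{\hat l}$. The planner's loss is now out of reach, but by (d) the market needs switched efforts at every prior once trusting the bad type is costly enough.

\subsection{The path of play}

The equilibria that prove part (b) have four stages.

In the first stage, the threshold plan is followed. Each signal lowers the value promised to type $\theta$ by $c_\theta/\lambda$, which makes both types indifferent between all efforts. In the process, the bad type builds up a claim to future benefits.

The second stage is scrutiny. With high probability it carries the bad type down to a belief at which the claim is cheap to pay. The third stage is a pause that is just long enough to pay it.

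The last stage is a long scrutiny, which ends when $l$ falls very low or reaches a ceiling of order $1/r$. The height of the ceiling is set so as to keep the promise to the good type. A ceiling alone would tempt the bad type to work when he is close to it. To prevent this, each signal at a high belief is followed by a pause, as long as the good type's incentive allows. A bad type who approaches the ceiling then enjoys long pauses even if he falls back, so he gains little from reaching it.

\subsection{A less patient market}

If the market's discount rate is fixed, then the later stages hardly matter to it and no condition on $M$ is needed.

\begin{prop}
\label{prop:impatient}
Let Assumption~\ref{assu} hold and fix $l_0$ and $\rho>0$. As $r\to0$, the infimum of $L_\rho$ over equilibria converges to its infimum over all plans. If $\rho$ is small enough, then this limit is strictly below the infimum over unswitched plans.
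\end{prop}
The proof is in the appendix.

\subsection{Robustness}

Some lower bound on $c_B$ is indispensable. If $rL_r\to0$ along a sequence of equilibria, then the discounted average benefit tends to $0$ under $B$ and to $1$ under $G$. By imitating $G$, the bad type would obtain an average payoff of at least $1-c_B$ in the limit. Hence $c_B\geq1$ is necessary even for a bounded loss. The range $1\leq c_B\leq\bar c$ is not covered here.

The gain from switching comes from the asymmetry $K_0\neq K_1$. With additive Brownian noise, exchanging the efforts of the types leaves the law of the belief process unchanged, so the planner would have no reason to switch them.

The equilibria constructed depend on history through the promised values. The paper does not determine how well Markov stationary equilibria can do, or the limit of $\Lambda(r)$ when $M$ is finite. The criterion is the market's loss alone, and the equilibria are not claimed to minimise the sender's costs.

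\section{Conclusion}

When effort is observed through rare bad events, the order of the types' efforts determines which experiment the market observes. The market wants the type that it is misjudging to produce those events. This requires the high-cost type to work harder whenever the sender is distrusted.

Under the cost conditions of this paper, a patient sender can be induced to behave in this way. If a little reputation is worth enough to him, then a patient market cannot come close to its best equilibrium loss without switched efforts. Assuming that the low-cost type always works at least as hard can then substantially understate how fast signalling informs the market.

\appendix
\section{}

Shifting $l$ and the argument of $\beta$ by $\hat l$ preserves Assumption~\ref{assu}, $\bar c$ and $M$. So let $\hat l=0$ and $\ell(l)=\min\{\ex{l},1\}$.

Under $B$, at signal rates $(a,b)$, the process $h(l_t)$ has drift
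\[
\mathcal Ah(l)=(b-a)h'(l)+b\,[h(l+\ln(a/b))-h(l)] .
\]
For $h_z(l)=\min\{\ex{l},\ex{z}\}$, direct calculation gives
\begin{equation}
\label{eq:hz}
-\mathcal Ah_z(l)=\begin{cases}(b\ex{z}-a\ex{l})^+&\text{if }z<l,\\ (a\ex{l}-b\ex{z})^+&\text{if }z>l.\end{cases}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:f}.]
Three facts hold for the bad type under perpetual scrutiny, from any starting point.
\begin{enumerate}[(F1)]
\item The probability that $l_t$ ever rises by $x>0$ is at most $\ex{-x}$.
\item The expected time spent in any interval of length $J$ is at most $4/\lambda$.
\item From $l\leq m$, the expected time spent at or above $m$ is at most $4\ex{l-m}/[\lambda(1-\ex{-J})]$.
\end{enumerate}
The first holds because $\ex{l_t}$ is a positive martingale. For the second, if $l\in(z,z+J/2]$, then (\ref{eq:hz}) is at least $\ex{z}(\lambda+d-\sqrt{d(\lambda+d)})\geq\lambda\ex{z}/2$. Since $0\leq h_z\leq\ex{z}$, Dynkin's formula bounds the expected time in that interval by $2/\lambda$. The third follows from the first two.

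By (F2), (F3) and the tail bound on $\beta$, $f$ is finite. It is increasing, and $f(l)\to0$ as $l\to-\infty$ by dominated convergence. Conditioning on the first signal gives
\begin{equation}
\label{eq:f}
\lambda f'(l)=(\lambda+d)[f(l)-f(l-J)]-\beta(l).
\end{equation}
Let $U(I)$ be the expected time that $l_t-l_0$ spends in $I$. For $x\in[0,J]$,
\[
f(l)-f(l-x)=\int U\bigl([z-l,z-l+x)\bigr)\,d\beta(z)\leq4/\lambda ,
\]
so $\bar c\leq4$. The process $l_t-l_0$ is a non-lattice L\'evy process with mean $-K_0$. The renewal theorem for such processes \citep[Ch.~I]{bertoin1996} states that $U([y,y+x))\to x/K_0$ as $y\to-\infty$. Therefore
\begin{equation}
\label{eq:renewal}
f(l)-f(l-x)\to x/K_0\quad\text{as }l\to\infty ,
\end{equation}
uniformly in $x\in[0,J]$ by monotonicity. Thus $\bar c\geq\lambda J/K_0=1+K_1/K_0$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:planner}.]
\emph{Step 1: a candidate value function.} Let $\alpha=1/(K_0+\ex{J}K_1)$. Set $\chi(z)=\alpha(1+\ex{z})$ for $|z|<J$, and extend $\chi$ to $z\geq J$ by the Volterra equation
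\begin{equation}
\label{eq:chi}
\lambda\chi(z)=d\int_0^J\chi(z-x)\ex{x}\,dx .
\end{equation}
Since $d\int_0^J\ex{x}dx=\lambda$, each value is an average of earlier ones, so $0<\chi\leq\alpha(1+\ex{J})$.

Let $\omega$ be the measure with an atom $\alpha K_1/d$ at zero, density $\chi(z)\ex{-z}$ for $z>0$ and density $\chi(-z)$ for $z<0$. The two formulas for the density agree on $(-J,J)$. Define
\[
H(l)=\int h_z(l)\,\omega(dz).
\]
This function is Lipschitz, continuously differentiable except at zero, and at most a constant times $(1+|l|)\ell(l)$.

\emph{Step 2: its drift.} For $l\neq0$, $\Gamma(l;a,b):=-\mathcal AH(l)$ is the integral of (\ref{eq:hz}) with respect to $\omega$. Put $\Gamma^+(l)=\Gamma(l;d,\lambda+d)$ and $\Gamma^-(l)=\Gamma(l;\lambda+d,d)$. Note that
\[
d\int_0^J(\ex{J}-\ex{x})\,dx=K_0,\qquad d\int_0^J(\ex{J-x}-1)\,dx=K_1 .
\]
Let $l>0$. Then
\begin{equation}
\label{eq:gplus}
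\Gamma^+(l)=d\int_0^J\chi(l-x)(\ex{J}-\ex{x})\,dx+\alpha K_1(\ex{J}-\ex{l})^+=1 .
\end{equation}
Indeed, for $l\leq J$ the middle expression is $\alpha(K_0+\ex{l}K_1)+\alpha K_1(\ex{J}-\ex{l})=1$. For $l>J$ its derivative is the difference between the two sides of (\ref{eq:chi}), which is zero. Also
\[
\Gamma^-(l)=d\int_0^J\chi(l+x)(\ex{J-x}-1)\,dx\leq\alpha(1+\ex{J})K_1=1-2\kappa ,
\]
where $\kappa=\alpha(K_0-K_1)/2\in(0,\frac12)$.

The function $\Gamma$ is sublinear in $(a,b)$ and vanishes when $a=b$. Let $p=|e_G-e_B|$. If $e_G\geq e_B$, then $(a,b)$ is $p(d,\lambda+d)$ plus a nonnegative multiple of $(1,1)$, so $\Gamma\leq p=1-D$. If $e_G<e_B$, then likewise $\Gamma\leq p\Gamma^-\leq1-2\kappa$, while $D\leq2$. In both cases
\begin{equation}
\label{eq:hjb}
\Gamma(l;a,b)\leq\ell(l)(1-\kappa D),\quad\text{with equality if }D=0 .
\end{equation}
The reflection of $\omega$ about zero is $\ex{z}\omega(dz)$. Hence $\Gamma(l;a,b)=\ex{l}\Gamma(-l;b,a)$, and (\ref{eq:hjb}) also holds for $l<0$. At almost every time with $l_t=0$, the drift of $l$ is zero. Then $a=b$, the drift of $H(l_t)$ is zero and $D=1$, so (\ref{eq:hjb}) holds again. Dynkin's formula gives
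\begin{equation}
\label{eq:dynkin}
H(l_0)+\kappa\,\E_B\int_0^T\ell(l_t)D_t\,dt\leq\E_B\int_0^T\ell(l_t)\,dt+\E_BH(l_T),
\end{equation}
with equality for $e^\circ$.

\emph{Step 3: the terminal term.} The function $(1+|l|)^2\ell(l)$ is at most a constant times $1+\ex{l}$. By Cauchy--Schwarz, there is $C$, depending only on $l_0$, such that for every plan and bounded stopping time $\tau$,
\begin{equation}
\label{eq:tail}
\E_B\bigl[(1+|l_\tau|)\ell(l_\tau)\bigr]\leq C\sqrt{\E_B\ell(l_\tau)} .
\end{equation}
Since $\ell$ is concave in the martingale $\ex{l_t}$, $\E_B\ell(l_t)$ is nonincreasing. So $\E_B\ell(l_T)\leq\ex{\rho T}L_\rho(e)/T$, and (\ref{eq:dynkin}) yields, for a constant $C'$,
\begin{equation}
\label{eq:key}
H(l_0)+\kappa\,\E_B\int_0^T\ell(l_t)D_t\,dt\leq\ex{\rho T}L_\rho(e)+C'\sqrt{\ex{\rho T}L_\rho(e)/T}.
\end{equation}
For $e^\circ$, equality in (\ref{eq:dynkin}) shows that $L_0(e^\circ)\leq H(l_0)$. Taking $\rho=0$ and $T\to\infty$ in (\ref{eq:key}) shows that $L_0(e)\geq H(l_0)$ for every plan. Thus $L^*=H$, which proves (a).

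For (b), let $n\to\infty$ and then $T\to\infty$ in (\ref{eq:key}). This gives the lower bound. It also shows that if $L_{\rho_n}(e^n)\to L^*(l_0)$, then $\E_B\int_0^T\ell(l_t)D_t\,dt\to0$ for each $T$. On histories with at most $N$ signals by $T$, $|l_t-l_0|\leq\lambda T+NJ$. There $\ell$ is bounded away from zero and the likelihood ratio is bounded. The other histories have uniformly small probability under either type when $N$ is large. Hence $\E_\theta\int_0^TD_t\,dt\to0$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:unswitched}.]
An observer of perpetual scrutiny can simulate the signals of an unswitched plan without knowing the type. She evaluates the plan on the simulated history and keeps each true signal with probability $p_t=e_{G,t}-e_{B,t}$. She adds artificial signals at rate $a_t-p_td\geq0$. The simulated signals have rate $a_t$ under $G$ and $b_t$ under $B$. The plan's history up to any date is thus a garbling of the history under $e^s$, in the sense of \cite{blackwell1953}. Its expected loss is therefore weakly higher at every date.

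By (F2) and (F3), $L^s(l)$ is at most a constant times $1+l$ for $l\geq0$. From $l<0$, the good type reaches zero without overshoot in mean time $|l|/K_1$. A change of measure gives
\[
L^s(l)=\ex{l}\,\E_G\int_0^\infty\min\{1,\ex{-l_t}\}\,dt=\ex{l}\bigl[|l|/K_1+L^s(0)\bigr].
\]
So $L^s$, like $H$, is at most a constant times $(1+|l|)\ell(l)$.

Perpetual scrutiny spends positive expected time below zero, where $D=2$. Hence $L^s>L^*$ by (\ref{eq:key}). Finally, integrating (\ref{eq:gplus}) over $l\in(J,y)$ gives $K_0\int_0^y\chi=y+O(1)$. As $l\to-\infty$, it follows that
\[
H(l)=\ex{l}\Bigl[\int_0^{|l|}\chi+O(1)\Bigr]=\ex{l}\bigl[|l|/K_0+O(1)\bigr].\qedhere
\]
\end{proof}

The remaining proofs use three lemmas. A bounded predictable process $s_\theta$ is \emph{compatible} with $e_\theta$ if $s_\theta\geq c_\theta$ whenever $e_\theta>0$, and $s_\theta\leq c_\theta$ whenever $e_\theta<1$. The constant $s_\theta=c_\theta$ is compatible with every effort process.

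\begin{lemma}
\label{lem:verify}
Fix a plan and let $s_\theta$ be compatible with $e_\theta$. Suppose a bounded adapted process $W_\theta$ falls by $s_\theta/\lambda$ at a signal, and between signals is absolutely continuous with
\begin{equation}
\label{eq:promise}
\dot W_\theta=rW_\theta-\beta(l)+c_\theta e_\theta+[\lambda(1-e_\theta)+d]\,s_\theta/\lambda .
\end{equation}
Then $e_\theta$ is a best response and its continuation payoff is $W_\theta$.
\end{lemma}

\begin{proof}
Under any effort process $\tilde e$, the bounded process
\[
\int_0^t\ex{-rv}[\beta(l_v)-c_\theta\tilde e_v]\,dv+\ex{-rt}W_{\theta,t}
\]
has drift $\ex{-rt}(s_\theta-c_\theta)(\tilde e-e_\theta)\leq0$. The drift is zero when $\tilde e=e_\theta$.
\end{proof}

The next lemma constructs the last stage of play.

\begin{lemma}
\label{lem:last}
There are $0<u_1<u_2<1$ with the following property. For all large $m$, all small $r$ (depending on $m$), all $u\in[u_1,u_2]$ and every initial $l\in[-r^{-1/2},m]$, there is an unswitched equilibrium with payoffs $V(l,u)$ to $G$ and $F(l,u)$ to $B$. These payoffs are continuous in $u$. As $r\to0$, uniformly in $u$ and in $l$ on compact subsets of $(-\infty,m]$,
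\begin{gather*}
rV(l,u)\to1-u,\qquad f(l)-o(1)\leq F(l,u)\leq f(l)+\ex{l-m}+o(1),\\
L_r\leq L^s(l)+\ex{l-m}+o(1).
\end{gather*}
\end{lemma}

\begin{proof}
Let $\sigma=c_G/(\lambda J)$, $u^*=K_0\sigma$ and $k=c_G(\lambda+d)/\lambda$. Then
\[
k-u^*=\lambda\sigma,\qquad c_G-u^*=K_1\sigma,\qquad u^*<c_G\leq1 .
\]
Take $\epsilon\in(0,u^*/8)$, to be fixed in Step~5, and set $u_1=u^*-2\epsilon$, $u_2=u^*-\epsilon$. Let $m>0$ be so large that
\begin{enumerate}[(i)]
\item $\sum_{i\geq-1}[1-\beta(m+iJ)]\leq\epsilon$,
\item $|f(m)-f(m-x)-x/K_0|\leq\epsilon$ for $x\in[0,J]$,
\item under perpetual scrutiny, the expected integral of $1-\beta(l_t)$ during the good type's first passage from $m-J$ to $m$ is at most $\epsilon$.
\end{enumerate}
Condition (ii) is available by (\ref{eq:renewal}), and (iii) by dominated convergence. Below, $o(1)$ refers to $r\to0$, and the constants in $O(\epsilon)$ depend only on $\lambda$, $d$ and $c_G$. The argument $u$ is suppressed.

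Put $n=r^{-1/2}$ and $\bar l=\frac{\lambda}{r}\ln\frac{k}{k-u}$. The plan prescribes scrutiny, with two exceptions. When $l$ reaches $\bar l$ or falls below $-n$, effort stops forever. After a signal during scrutiny at $l\in[m,\bar l)$, there is a pause of length $-\frac1r\ln q(l)$, and then scrutiny resumes at $l-J$. Signals in a pause are ignored. The function $q$ is defined in Step~1.

\emph{Step 1: the good type.} On $[m,\bar l]$, let $V$ solve $\lambda V'=rV-\beta+k$ with $V(\bar l)=\beta(\bar l)/r$. Solving the equation gives
\begin{equation}
\label{eq:V}
1-rV(l)=k\bigl(1-\ex{-r(\bar l-l)/\lambda}\bigr)+O(r),
\end{equation}
where the remainder lies between $0$ and $\frac r\lambda\int_m^\infty(1-\beta)+1-\beta(\bar l)$. So $1-rV\leq u+O(r)$ on $[m,\bar l]$, and $1-rV=u+o(1)$ on $[m,n]$. It follows that $V'\geq\sigma$ on $[m,\bar l]$ for small $r$, and $V'=\sigma+O(\epsilon)$ on $[m,n]$.

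Set $V=\beta/r$ below $-n$. On $[-n,m)$, let $V$ be the good type's payoff from scrutiny until $l_t$ leaves this interval, with terminal value $V$. The mean exit time is at most $(m+n)/K_1=o(1/r)$. Hence, uniformly,
\[
rV(l)=P(l)(1-u)+o(1),
\]
where $P(l)$ is the probability of exit at $m$. Since $\ex{-l_t}$ is a martingale, $P(l)\geq1-\ex{-l-n}$. Considering an initial rise by $1$ without signals also gives $P(l)\geq\ex{-d/\lambda}(1-\ex{-1})$. So $rV$ is bounded away from zero on $[-n,m]$ and tends to $1-u$ on $[-n/2,m]$. As $\beta(-n/2)=o(1)$, we have $rV\geq\beta-u-o(1)$ on all of $[-n,m]$.

Fix $l\in[-n,m]$ and let $\psi(y)=V(l)-\sigma(l-y)$. For $y\in[-n,l)$,
\[
\beta(y)-c_G+K_1\sigma-r\psi(y)\leq u-u^*+o(1)<0 .
\]
Also $\psi(l)=V(l)$, and $\psi\geq\beta/r$ on $[-n-J,-n)$. The process has no upward jumps, so Dynkin's formula up to the exit from $[-n,l)$ gives $V\leq\psi$ on $[-n-J,l]$. Together with $V'\geq\sigma$ above $m$, this shows that $V(l)-\sigma l$ is nondecreasing on $[-n,\bar l]$ and that
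\begin{equation}
\label{eq:icg}
V(l)-V(l-J)\geq\sigma J=c_G/\lambda\quad\text{for all }l\in[-n,\bar l].
\end{equation}

Next, $V(l)-c_G/\lambda<\beta(l-J)/r$ on $[m,\bar l]$. For $l\geq\bar l/2$, this holds because $V\leq1/r$ and $[1-\beta(l-J)]/r=o(1)$. For $l\leq\bar l/2$, it holds because (\ref{eq:V}) and (i) give $1-rV(l)\geq u/2>1-\beta(l-J)$. So there is a unique $q(l)\in(0,1]$ with
\begin{equation}
\label{eq:q}
[1-q(l)]\,\beta(l-J)/r+q(l)V(l-J)=V(l)-c_G/\lambda .
\end{equation}
Let $W_G=V(l_t)$ during scrutiny. In a pause with remaining length $v$, let $W_G=(1-\ex{-rv})\beta(l_t)/r+\ex{-rv}V(l_t)$, and after effort stops let $W_G=\beta(l_t)/r$. This process satisfies (\ref{eq:promise}). During scrutiny, $s_G=c_G$ at $l\geq m$ by (\ref{eq:q}), and $s_G\geq c_G$ at $l<m$ by (\ref{eq:icg}). At other times $s_G=0$. By Lemma~\ref{lem:verify}, $G$ is optimising and his payoff is $V$.

\emph{Step 2: pauses are short away from the ceiling.} Let $y\in[m-J,m]$ and let $\tau$ be the exit time from $[-n,m)$. Exit at the bottom has probability $o(r)$, so
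\[
V(m)-V(y)=\E_G\int_0^\tau\ex{-rt}[rV(m)-\beta(l_t)+c_G]\,dt+o(1).
\]
By (iii), this is at most $(c_G-u)(m-y)/K_1+\epsilon+o(1)$. With Step~1,
\begin{equation}
\label{eq:slope}
V(m)-V(y)=\sigma(m-y)+O(\epsilon).
\end{equation}
For $l\in[m,n]$, it follows that $V(l)-V(l-J)-c_G/\lambda=O(\epsilon)$, while $\beta(l-J)-rV(l-J)\geq u^*/2$. By (\ref{eq:q}), the discounted length of the pause is
\begin{equation}
\label{eq:short}
[1-q(l)]/r=O(\epsilon)\quad\text{for }l\in[m,n].
\end{equation}

\emph{Step 3: the bad type below $m$.} Let $W_B$ be the bad type's continuation payoff from zero effort. Let $F(l)$ be its value during scrutiny at $l$, with $F=\beta/r$ below $-n$. Conditioning on the next signal shows that $W_B$ satisfies (\ref{eq:promise}), where $s_B/\lambda$ is its fall at a signal. It remains to show $s_B\leq c_B$ during scrutiny.

With the pauses deleted, $l_t$ follows perpetual scrutiny until effort stops. Start from $l\leq m$. By (F1), $n$ is reached with probability $o(r)$. By (F3) and (\ref{eq:short}), the expected discounted time in pauses or at the ceiling is then at most $O(\epsilon)\ex{l-m}+o(1)$. Below $-n$, both $\beta/r$ and $\ell/r$ are $o(1)$. Therefore
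\begin{equation}
\label{eq:F}
F(l)\leq f(l)+O(\epsilon)\ex{l-m}+o(1),\qquad L_r\leq L^s(l)+O(\epsilon)\ex{l-m}+o(1).
\end{equation}

Conversely, fix $T$ and a compact set of starting points. With probability tending to one, the first $T$ units of scrutiny are completed. By (\ref{eq:short}), the discount factor at their end tends to one in probability. Letting $T$ grow gives $F\geq f-o(1)$ on the compact set. This extends to $[-n-J,m]$ because $F\geq0$ and $f$ vanishes at $-\infty$. So $|F-f|=O(\epsilon)$ on $[-n-J,m]$, and $s_B\leq\bar c+O(\epsilon)$ at every $l<m$.

\emph{Step 4: the bad type at and above $m$.} Define
\[
R=\frac{1-rF(m)}{1-rV(m)}=\frac1{u^*}+O(\epsilon),\qquad Z=\Bigl(\frac1r-W_B\Bigr)-R\Bigl(\frac1r-W_G\Bigr).
\]
During scrutiny at $y\in[m-J,m]$, Step~3, (ii) and (\ref{eq:slope}) give
\[
Z=F(m)-F(y)-R[V(m)-V(y)]=(m-y)\Bigl(\frac1{K_0}-\frac\sigma{u^*}\Bigr)+O(\epsilon)=O(\epsilon).
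\]
Now start in a pause, or in scrutiny at $l\geq m$. Let $\tau\leq\infty$ be the first time that scrutiny is under way below $m$. Before $\tau$, zero effort is optimal for $G$ too, since $s_G=c_G$ whenever he is asked to work. Both continuation values can thus be computed under zero effort, and
\[
Z=(1-R)\,\E_B\int_0^\tau\ex{-rt}[1-\beta(l_t)]\,dt+\E_B\bigl[\ex{-r\tau}Z_\tau\bigr].
\]
Scrutiny contributes $O(\epsilon)$ to the expected integral, by (F2) and (i). So do the pauses after signals in $[m,n]$, by (F2), (i) and (\ref{eq:short}). All remaining time contributes at most $[1-\beta(n-J)]/r=o(1)$. Hence $Z=O(\epsilon)$ both before and after a signal at $l\geq m$. Consequently
\[
s_B=Rc_G+O(\epsilon)=\lambda J/K_0+O(\epsilon)\leq\bar c+O(\epsilon).
\]

\emph{Step 5: conclusion.} Fix $\epsilon$ so small that these bounds on $s_B$ are below $c_B$ and the $O(\epsilon)$ factors in (\ref{eq:F}) are below one. The plan is then an equilibrium and satisfies the stated estimates.

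The ceiling $\bar l$, $V$ and $q$ are continuous in $u$. To see that $F$ is too, fix the signal times on the clock that runs only during scrutiny. Almost surely effort stops after finitely many signals, none of which occurs exactly at $\bar l$. The realised payoff is then continuous at $u$, and dominated convergence applies.
\end{proof}

The last lemma completes a finite piece of a plan to an equilibrium. Given a plan and a process $s_B$, let $W^0$ be a solution of the bad type's equations in Lemma~\ref{lem:verify} with $r=0$. Call $Y_t=W^0_t-f(l_t)$ his \emph{claim}. Its initial value may be chosen freely.

\begin{lemma}
\label{lem:complete}
Fix $l_0,z\in\mathbb R$, $C<\infty$ and $\eta>0$. The following holds for all small $r$. Let $e$ be a plan, $\tau$ a stopping time and $s_B$ compatible with $e_B$ up to $\tau$. Suppose that $\tau$, the number of signals up to $\tau$, $|s_B|$ and $|Y_0|$ are at most $C$. Suppose also that $Y_\tau\geq0$, and that $l_\tau\geq z$ whenever $Y_\tau>0$. Then some equilibrium coincides with $e$ up to $\tau$ and has
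\begin{equation}
\label{eq:complete}
L_r\leq\E_B\Bigl[\int_0^\tau\ell(l_t)\,dt+L^s(l_\tau)\Bigr]+\frac{\ex{z+J}}{\beta(z)}\,\E_BY_\tau+\eta .
\end{equation}
\end{lemma}

\begin{proof}
All bounds below are uniform over the plans described. After $\tau$, prescribe scrutiny with $s_B=\lambda[f(l)-f(l-J)]<c_B$. By (\ref{eq:f}), the claim stays constant. Stop at the first time $\tau'\geq\tau$ at which $l<z+J$ or $T'$ units of time have passed since $\tau$.

If $Y_\tau>0$, then $l_{\tau'}\geq z$. Both $l_\tau$ and $Y_\tau$ are bounded, and under $B$ the probability of reaching the time limit vanishes as $T'\to\infty$. So $T'$ can be fixed such that
\begin{equation}
\label{eq:price}
\E_B\Bigl[Y_\tau\frac{\ell(l_{\tau'})}{\beta(l_{\tau'})}\Bigr]\leq\frac{\ex{z+J}}{\beta(z)}\,\E_BY_\tau+\frac\eta2 .
\end{equation}
Up to $\tau'$, $l$ stays in a compact interval $I$ and the number of signals is bounded.

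Let $\xi>0$ and $g=1-(u_1+u_2)/2$. Up to $\tau'$, let $W_G$ and $W_B$ evolve as in Lemma~\ref{lem:verify}, with $s_G=c_G$, $W_{G,0}=g/r$ and $W_{B,0}=W^0_0+3\xi$. Write $l=l_{\tau'}$. At $\tau'$,
\[
rW_G=g+O(r),\qquad W_B=f(l)+Y_\tau+3\xi+O(r).
\]
These two promises must now be kept exactly. In Lemma~\ref{lem:last}, take $m>\max I$ so large that $\ex{\max I-m}\leq\xi$. For small $r$, $|F-f|\leq2\xi$ on $I$, so $0<W_B-F(l,u)\leq Y_\tau+6\xi$. Prescribe a pause whose discount factor is
\[
Q(u)=\frac{\beta(l)-rW_B}{\beta(l)-rF(l,u)}\in(0,1),
\]
followed by the equilibrium of Lemma~\ref{lem:last} with parameter $u$. For every $u$, this gives the bad type exactly $W_B$. For small $r$, the discounted length of the pause is $[1-Q(u)]/r\leq(Y_\tau+7\xi)/\beta(l)$.

The good type's payoff from this continuation is continuous in $u$. Multiplied by $r$, it tends uniformly to $1-u$. Since $1-u_2<g<1-u_1$, some $u$ gives him exactly $W_G$. Take the smallest such $u$, which is measurable in the history. By Lemma~\ref{lem:verify}, the whole plan is an equilibrium.

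The loss from $\tau'$ onwards is at most $(Y_\tau+7\xi)\ell(l)/\beta(l)+L^s(l)+2\xi$. Conditional on the history at $\tau$, the expectation of $\int_\tau^{\tau'}\ell(l_t)\,dt+L^s(l_{\tau'})$ is $L^s(l_\tau)$. With (\ref{eq:price}), this gives (\ref{eq:complete}) when $\xi$ is small.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:any}.]
Use $s_B=c_B$, which is compatible with every plan. Then $W^0$ drifts at rate $c_B(\lambda+d)/\lambda-\beta(l)$ and falls by $c_B/\lambda$ at a signal. Up to $\tau_{T,N}$, $|l_t-l_0|\leq\lambda T+NJ$. By Lemma~\ref{lem:f}, the claim therefore changes by at most
\[
A=T\Bigl(1+\frac{c_B(\lambda+d)}{\lambda}\Bigr)+\frac{Nc_B}{\lambda}+\frac4\lambda\Bigl(N+1+\frac{\lambda T}{J}\Bigr).
\]
Set $Y_0=A$, so that the final claim lies in $[0,2A]$. Lemma~\ref{lem:complete} applies with $\tau=\tau_{T,N}$ and any $z\leq l_0-\lambda T-NJ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}.]
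(a) Prop.~\ref{prop:unswitched} gives $\Lambda^u(r)\geq L_r(e^s)\to L^s(l_0)$. Lemma~\ref{lem:last} gives $\limsup\Lambda^u(r)\leq L^s(l_0)+\ex{l_0-m}$ for every large $m$.

(b) Let $L_{T,N}(l_0)$ be the undiscounted loss from following $e^\circ$ up to $\tau=\tau_{T,N}$ and perpetual scrutiny afterwards. It is at most $L^*(l_0)+\E_BL^s(l_\tau)$. Moreover, $\E_B\ell(l_\tau)\leq L^*(l_0)/T+\Pr_B(\tau<T)$. By (\ref{eq:tail}) and the bound on $L^s$, $L_{T,N}(l_0)$ can be made arbitrarily close to $L^*(l_0)$ by choosing first $T$ and then $N$ large.

Apply Lemma~\ref{lem:complete} to $e^\circ$ as in the proof of Prop.~\ref{prop:any}. For every $z\leq l_0-\lambda T-NJ$,
\[
\limsup_{r\to0}\Lambda(r)\leq L_{T,N}(l_0)+2A\,\ex{z+J}/\beta(z).
\]
If $M=\infty$, then $\ex{z}/\beta(z)\to0$ along some sequence $z\to-\infty$. Hence $\limsup\Lambda(r)\leq L^*(l_0)$. The reverse inequality and the convergence of nearly optimal sequences follow from Prop.~\ref{prop:planner}(b).

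(c) By Prop.~\ref{prop:planner}(b), it suffices to rule out equilibria $e^n$ with $r_n\to0$ and $L_{r_n}(e^n)\to L^*(l_0)$. Zero effort guarantees the bad type a nonnegative payoff, and $\beta\leq\max\{M,1\}\,\ell$. So
\[
c_B\,\E_B\int_0^\infty\ex{-r_nt}e^n_{B,t}\,dt\leq\max\{M,1\}\,L_{r_n}(e^n).
\]
On the other hand, $e^n_{B,t}\geq1-\ell(l_{t-})-D_t$, and $e^n$ converges to the threshold plan. The left side is therefore at least $c_B[T-L^*(l_0)]-o(1)$ for every $T$. This is a contradiction, because the right side is bounded.

(d) The idea is to switch efforts on a small set of histories and to build up the necessary claim gradually. Let $0<\delta\leq(c_B-\bar c)/\lambda$ and $\gamma=[L^s(0)-L^*(0)]/2>0$. Fix $T,N$ with $L_{T,N}(0)\leq L^s(0)-\gamma$, and let $A$ be as in the proof of Prop.~\ref{prop:any}. Put $T_1=A/[\delta(\lambda+d)]$. These constants depend only on $\lambda$, $d$, $c_B$ and $\delta$.

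Begin with scrutiny until $l$ equals $-\lambda T_1$. Limit the duration and the number of signals, in such a way that this level is reached with probability $p>0$ under $B$. If it is not reached, then stop and set $t_1=0$. If it is reached, then continue scrutiny for a time $t_1$, the smaller of $T_1$ and the wait for the next signal. If that signal comes first, then stop. Otherwise $l=0$, and the threshold plan is followed for time $T$ or $N$ signals, whichever comes first. Let $\tau$ be the time at which this plan stops. Then
\[
\E_B\Bigl[\int_0^\tau\ell(l_t)\,dt+L^s(l_\tau)\Bigr]\leq L^s(l_0)-p\gamma\,\ex{-(\lambda+d)T_1}.
\]

During the scrutiny just described, let $Y_t$ be the conditional expectation under $B$ of $\delta(\lambda+d)t_1$. The expected remaining part of $t_1$ is always at most $1/(\lambda+d)$, so a signal changes $Y$ by at most $\delta$. Every bounded martingale of a Poisson filtration is a stochastic integral with respect to the compensated process \citep[Ch.~III]{bremaud1981}. So there is a predictable $\phi$, with $|\phi|\leq\delta$, such that $Y$ falls by $\phi$ at a signal and drifts at rate $(\lambda+d)\phi$. By (\ref{eq:f}), $Y$ is the claim generated by
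\[
s_B=\lambda[f(l)-f(l-J)]+\lambda\phi\leq c_B ,
\]
which is compatible with zero effort.

If the threshold plan is started, then $Y=A$ at that moment. Use $s_B=c_B$ from there on. Then $0\leq Y_\tau\leq2A$, and $Y_\tau=0$ unless $-\lambda T_1$ was reached. If it was reached, then $l_\tau\geq\bar z:=-\lambda(T_1+T)-(N+1)J$. For every $z\leq\bar z$, Lemma~\ref{lem:complete} gives
\[
\limsup_{r\to0}\Lambda(r)\leq L^s(l_0)-p\Bigl[\gamma\,\ex{-(\lambda+d)T_1}-2A\,\frac{\ex{z+J}}{\beta(z)}\Bigr].
\]
Set $\bar M=\max\{\ex{-\bar z},\,2A\ex{J+(\lambda+d)T_1}/\gamma\}$. If $M>\bar M$, then some $z$ has $\ex{z}/\beta(z)<1/\bar M$. Since $\beta<1$, this $z$ is below $\bar z$, and it makes the bracket positive. The last statement of (d) follows from (a).
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:impatient}.]
Since $0\leq\ell\leq1$, plans that coincide up to $\tau_{T,N}$ have losses within $\E_B\ex{-\rho\tau_{T,N}}/\rho$ of each other. This is uniformly small when $T$ and $N$ are large, so the convergence follows from Prop.~\ref{prop:any}. For small $\rho$, $L_\rho(e^\circ)\leq L^*(l_0)<L_\rho(e^s)$, and Prop.~\ref{prop:unswitched} completes the proof.
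\end{proof}

\end{document}
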